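# What FedGAN Learns: Limit Distributions of Federated GANs with Long Synchronization Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which distribution two time-scale FedGAN learns when local discriminators have time to adapt between synchronizations. On a finite sample space, the generator descends a strictly convex functional that depends on the round length. For the non-saturating loss and a softmax generator, it converges almost surely from every initialization. As rounds lengthen, its limit follows approval voting: it generates only the points held by a coalition of agents of the largest total weight, however rare those points are. We find the rate at which every other point disappears. We then classify the smooth losses that learn the pooled distribution at every round length. Exactly one is zero-sum, the Kullback–Leibler GAN. Provided the iterates are bounded, FedGAN with these losses performs pooled maximum likelihood, without any discriminator needing to be optimal.

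## 1 Introduction

In FedGAN, introduced by Rasouli, Sun and Rajagopal [1], each agent trains its own generator and discriminator, and an intermediary averages both every $K$ steps. The convergence proof in [1] fixes $K$ and sends the discriminator learning rate $a$ to zero. Asymptotically, the local discriminators then do not move within a round. The experiments in [1] use $K$ up to $6000$ with a constant rate, and the observed robustness to $K$ is left as an open problem.

We keep the round length $\tau=aK$ positive and ask: **which distribution does the generator learn, and for which GAN losses is it the pooled one?**

The answer has three parts.

- There is a unique limit law $Q_\tau$. For the non-saturating loss, convergence to it needs neither the boundedness nor the stability assumption of [1] (Theorem 1).
- With that loss, long rounds cause a collapse whose support, weights and rate are explicit (Theorem 2).
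- $Q_\tau$ is always the pooled law if and only if the discriminator's real-data term is affine and the generator's reward is affine in the estimated density ratio (Theorem 3). Sufficiency extends to nonlinear discriminators with a suitable linear branch (Theorem 4).

Section 2 reviews related work. Section 3 gives the model and results, Section 4 works out examples, and Section 5 lists open problems. Proofs are in the appendices.

## 2 Literature Review

Three lines of work bear on the question: distributed GANs, federated optimization, and GAN objectives.

Bias in distributed GANs has been seen experimentally. Mugunthan et al. [2] report that FedGAN omits minority classes, and Ekblom et al. [3] that it deteriorates with more local epochs. Zhang et al. [4] observe that averaging discriminator feedback favors common patterns. They prove that averaging odds at a central generator recovers the mixture when local discriminators are optimal, and bound the error when they are nearly so. Yonetani et al. [5] identify the target of another central-generator rule. Here we find the limit of parameter averaging itself, with discriminators that may be far from optimal.

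Local descent–ascent converges when local drift is kept small [6, 7]. Sun and Wei [8] show that its fixed points are otherwise displaced, and correct this by gradient tracking in strongly convex–concave games. For strongly convex minimization, Mangold et al. [9] compute the first-order displacement. Charles and Rush [10] study when federated averaging descends a surrogate loss, a viewpoint we use. Averaging is exact for a common affine operator [11]. Our results cover every round length in a nonconvex, possibly non-zero-sum game, and our exact losses include ones with nonlinear local dynamics.

Two time-scale GAN analysis is due to Heusel et al. [12], and the KL objective comes from [13, 14]. Goodfellow [15] showed that rewarding the generator with the density ratio gives the likelihood gradient when the discriminator is optimal. Choosing the two players' losses separately is developed in [16, 17]. We determine when the likelihood property survives without optimality, and show that for the logistic discriminator of [15] it does not.

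## 3 The Limit Distribution of FedGAN

### 3.1 Model and Algorithm

Agents $i=1,\dots,B$ have weights $p_i>0$ summing to one, and laws $P_i$ on a set $X$ of $m$ points. The pooled law is $M=\sum_i p_iP_i$, and we assume $M(x)>0$ for all $x$. Agent $i$ *holds* $x$ if $P_i(x)>0$.

The discriminator is an unrestricted function $w\in\mathbb R^X$. The generator is a smooth family $Q_\theta$ of strictly positive laws, such as the softmax $Q_\theta(x)\propto e^{\theta(x)}$. Given losses $(\alpha,\beta,\ell)$, agent $i$ ascends $\mathbb E_{P_i}\alpha(w)-\mathbb E_{Q_\theta}\beta(w)$ in $w$ and $\mathbb E_{Q_\theta}\ell(w)$ in $\theta$. The true gradients are
$$g^i(x)=P_i(x)\alpha'(w(x))-Q_\theta(x)\beta'(w(x)),\qquad h=\mathbb E_{Q_\theta}[\ell(w)\nabla\log Q_\theta].$$
The stochastic gradients $\tilde g^i,\tilde h^i$ replace expectations by means over fresh mini-batches of any size.

**Round $k$ of FedGAN [1].** Every agent starts from $(w_k,\theta_k)$ and takes $K_k$ simultaneous steps
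$$w^i\leftarrow w^i+a_k\tilde g^i,\qquad \theta^i\leftarrow\theta^i+b_k\tilde h^i.$$
The intermediary then sets $(w_{k+1},\theta_{k+1})=\sum_ip_i(w^i,\theta^i)$. The initial point is arbitrary.

### 3.2 Communication and Time Scales

A round lasts $K_ka_k$ on the discriminator's clock and $\gamma_k:=K_kb_k$ on the generator's. We always have $\gamma_k\to0$.

For example, let $N_k=K_1+\dots+K_k$, $a_k=N_k^{-2/3}$ and $b_k=N_k^{-1}$.

- Constant $K_k$ gives $K_ka_k\to0$, the case studied in [1].
- $K_k=\lceil ck^2\rceil$ gives $K_ka_k\to(9c)^{1/3}$, with $\Theta(N^{1/3})$ rounds in $N$ steps. Theorem 1 covers this case.
- $K_k=\lceil e^{\sqrt k}\rceil$ gives $K_ka_k\to\infty$, with $\Theta(\log^2N)$ rounds. Theorem 4 covers all three cases.

### 3.3 Convergence Analysis

We make the following assumptions.

- **(A1)** The losses are smooth on $\mathbb R$, with $\alpha''\le0\le\beta''$ and $\alpha''<\beta''$. On some open interval $I$ we have $\alpha',\beta',\ell'>0$, and $\rho=\beta'/\alpha'$ maps $I$ onto $(0,\infty)$.
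- **(A2)** $\sum_kK_ka_k^2<\infty$, $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, and $\epsilon_k:=b_k/a_k$ decreases to $0$.
- **(A3)** $K_ka_k\to\tau\in(0,\infty)$.

Under (A1), $\rho$ is strictly increasing, and $\rho(w)$ is the discriminator's estimate of the density ratio. With $\sigma$ the sigmoid, examples are:

| Loss | $\alpha$ | $\beta$ | $\ell$ |
|---|---|---|---|
| Non-saturating [18] | $\log\sigma$ | $-\log(1-\sigma)$ | $\log\sigma$ |
| Minimax [18] | $\log\sigma$ | $-\log(1-\sigma)$ | $-\log(1-\sigma)$ |
| Least squares | $-(1-w)^2$ | $w^2$ | $-(1-w)^2$ |
| KL | $w$ | $e^w$ | $e^w$ |
| Pearson, linear reward | $w$ | $w^2/2$ | $w$ |

Fix $x$ and freeze its generated mass at $q\in(0,1]$. Let $\varphi_i(t;w,q)$ solve
$$\dot\varphi=P_i(x)\alpha'(\varphi)-q\beta'(\varphi),\qquad\varphi(0)=w.\tag{1}$$
A round acts on the discriminator through $T_x(w,q)=\sum_ip_i\varphi_i(\tau;w,q)$. Let $W_x(q)$ be the fixed point of this map, and write $\langle\cdot\rangle$ for the average over agents and time along the trajectories started there. The generator's average reward at $x$ is
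$$S_x(q)=\langle\ell(\varphi)\rangle=\sum_i\frac{p_i}{\tau}\int_0^\tau\ell\big(\varphi_i(t;W_x(q),q)\big)\,dt.$$

**Lemma 1.** *Under (A1), $W_x(q)$ exists, is unique and lies in $I$. Both $W_x$ and $S_x$ are smooth and strictly decreasing, and $W_x(q)\to\sup I$ as $q\to0$. The functional*
$$F_\tau(Q)=\sum_x\int_{Q(x)}^1S_x(q)\,dq$$
*is strictly convex and has a unique minimizer $Q_\tau$ among positive laws. This minimizer is characterized by $S_x(Q_\tau(x))=\lambda_\tau$ for all $x$, for some constant $\lambda_\tau$.*

Interpolate $\theta_k$ linearly, giving round $k$ duration $\gamma_k$. As in [1], the generator *tracks* an ODE if, for each $t_0$, the uniform distance on $[s,s+t_0]$ between this path and the solution started from it at time $s$ tends to zero as $s\to\infty$. Let $E$ be the event that all local iterates remain bounded.

**Theorem 1.** *Assume (A1)–(A3).*

1. *Almost surely on $E$, the generator tracks $\dot\theta=-\nabla_\theta F_\tau(Q_\theta)$.*
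2. *For the softmax generator, $Q_{\theta_k}\to Q_\tau$ almost surely on $E$.*
3. *If also the loss is non-saturating and $\gamma_k\log k\to0$, then $\mathbb P(E)=1$.*

### 3.4 Approval Voting

Define the weight of the agents that do not hold $x$, and the set of winners:
$$V(x)=\sum_{i:P_i(x)=0}p_i,\qquad V_*=\min_xV(x),\qquad X_*=\{x:V(x)=V_*\}.$$
Also put
$$A_x(q)=V(x)\log q+\sum_{i:P_i(x)>0}p_i\log\Big(1+\frac q{P_i(x)}\Big).$$

**Lemma 2.** *For the non-saturating loss and any $\eta\in(0,1)$, as $\tau\to\infty$,*
$$S_x(q)=-V(x)\log(\tau/e)-A_x(q)+o(1)\quad\text{uniformly for }q\in[\tau^{\eta-1},1].$$

The leading term records who holds $x$ and ignores how much of it they hold.

**Theorem 2.** *Consider the non-saturating loss.*

1. *For every $\tau$, $|\log(Q_\tau(x)/M(x))|\le4\tau$. If all $P_i(x)$ are equal and the $P_i(y)$ are not, then $Q_\tau(x)/M(x)>Q_\tau(y)/M(y)$.*
2. *As $\tau\to\infty$, $Q_\tau$ converges to the unique law $Q_\infty$ with support $X_*$ for which $A_x(Q_\infty(x))$ equals a constant $\mu$ on $X_*$.*
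3. *Let $x\notin X_*$. If $V_*=0$, then $Q_\tau(x)=\tau^{-1+o(1)}$. If $V_*>0$, then*
$$Q_\tau(x)\sim e^{\mu/V(x)}\,(\tau/e)^{V_*/V(x)-1}.$$

The minimax loss has a different limit, the Jensen–Shannon centroid [19].

**Corollary 1.** *For the minimax loss, $Q_\tau$ converges as $\tau\to\infty$ to the minimizer of $\sum_ip_i\,\mathrm{JS}(P_i,Q)$. If the supports are disjoint, the support of agent $i$ receives mass $1/(e^{\lambda/p_i}-1)$, where $\lambda>0$ normalizes.*

### 3.5 Losses That Learn the Pooled Distribution

Call a loss *exact at $\tau$* if $Q_\tau=M$ for all finite sample spaces, weights and local laws.

**Theorem 3.** *Under (A1), a loss is exact at every $\tau>0$ if and only if, on $I$,*
$$\alpha'\text{ is constant}\quad\text{and}\quad\ell=c_1\beta'+c_2\ \text{ for some }c_1>0,\ c_2\in\mathbb R.\tag{2}$$
*For real-analytic losses, exactness at a single $\tau>0$ already implies (2). The only zero-sum solution ($\ell=\beta$) of (2) is the KL objective $\mathbb E_Pw-\mathbb E_Qe^w$, up to increasing affine changes of $w$ and of the objective.*

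In particular, no generator reward makes the logistic or least-squares discriminator exact at all round lengths.

Sufficiency comes from a conservation law: the discriminator's net displacement equals the accumulated error of its ratio estimates. This holds beyond the finite model.

**Theorem 4.** *On any sample space, let the discriminator be $D(x)=v^\top\psi(x)+R_u(x)$, with parameters $(v,u)$, fixed integrable features $\psi$, and an arbitrary network $R_u$. Suppose the generator's density satisfies $\nabla\log Q_\theta=J(\theta)\psi$ for a locally Lipschitz matrix $J$. Take $\alpha(w)=w$ and $\ell=\beta'$. Let the stochastic gradients be unbiased, and bounded on bounded parameter sets. Under (A2) alone, almost surely on $E$, the generator tracks*
$$\dot\theta=\mathbb E_M\nabla\log Q_\theta.$$

The condition on $\psi$ holds for every generator in Section 3.1, with indicator features. It also holds for exponential families, with the sufficient statistics and a constant as features. There is no condition on $K_ka_k$ beyond (A2).

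## 4 Examples

These examples are consequences of the results above. We ran no numerical experiments.

**Balanced partitions.** Suppose the weights are equal and the list $(P_i(x))_i$ is the same, up to order, for every $x$. Then $S_x$ does not depend on $x$, so $Q_\tau=M$ for every loss and every $\tau$. At the level of classes, the CIFAR-10 and eight-Gaussian splits in [1] have this form. In our model such splits are perfectly robust to $K$, and so cannot reveal the bias.

**A majority.** Two agents with weights $p>1/2$ and $1-p$ each hold a single point, and the points differ. Under the non-saturating loss, the smaller agent's share is asymptotic to $2(\tau/e)^{-(2p-1)/p}$. Any imbalance therefore becomes total. This agrees qualitatively with the neural-network experiments of [2].

Under the minimax loss with $p=0.9$, the larger limiting share is below one, so $e^{\lambda/0.9}>2$. The agent with a tenth of the data then gets a limiting share below $1/511$.

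**A shared point.** Each of $B\ge2$ agents puts mass $\delta>0$ on one common point and the rest on private points. For every $\delta$, the non-saturating $Q_\infty$ is concentrated on the common point. The KL loss gives $Q_\tau=M$ in all three examples.

## 5 Conclusions and Future Directions

With rounds of positive length, FedGAN has a definite target, and the loss decides whether it is the pooled distribution.

Several problems remain. Theorems 1–3 use one discriminator parameter per point, and the voting rule for discriminators with shared parameters is unknown. We proved boundedness only for the non-saturating loss with a softmax generator. Elsewhere we assume it, as [1] does. Density-ratio rewards can have high variance [15], so their finite-time cost needs study. Rounds long enough for the generator to move are also not covered.

## 6 Broader Impact

Reducing communication can remove a small participant's data from a synthetic dataset even when every discriminator is trained correctly. Evaluations of federated generators should include unequal weights and partly overlapping supports.

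## Appendix A: Proofs of Results in Section 3.3

We drop $x$ from the notation when it is fixed.

**Proof of Lemma 1.** The right side of (1) is nonincreasing in $\varphi$. Trajectories are therefore monotone, have nonincreasing speed, and exist for all $t\ge0$. Moreover,
$$\partial_w\varphi_i(\tau)=\exp\int_0^\tau(P_i\alpha''-q\beta'')(\varphi_i)\,dt\in(0,1],$$
and this is less than one for holders. Thus $0<\partial_wT<1$, so $T(w,q)-w$ is strictly decreasing. It is negative at any $w\in I$ with $q\rho(w)>\max_iP_i$.

To find a point where it is positive, first suppose $w_-=\inf I$ is finite. Then $\alpha'(w_-)>0=\beta'(w_-)$, so $T(w_-,q)>w_-$.

If $\inf I=-\infty$, choose a holder $j$ and $L\in I$ with $q\rho(L)<p_jP_j/2$. Set $d=\tau P_j\alpha'(L)/2$. Below $L$, agent $j$ rises at speed at least $P_j\alpha'(L)/2$, so from $L-d$ it gains at least $d$. Each other agent loses at most $\tau q\beta'(L)<p_jd$. Hence $T(L-d,q)>L-d$.

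In both cases there is a unique fixed point $W\in I$, smooth in $q$ by the implicit function theorem.

Trajectories starting in $I$ stay there. Indeed, holders move toward $\rho^{-1}(P_i/q)$, and the others decrease and cannot reach a finite $w_-$, which is an equilibrium for them. Since $\beta'>0$ on $I$, we have $\partial_q\varphi_i<0$ for $t>0$. It follows that $W'=\partial_qT/(1-\partial_wT)<0$, and then that $S'<0$.

For $L\in I$ we have $T(L,0)>L$, so $W(q)>L$ for small $q$. The trajectories then stay above $L-\tau q\beta'(L)$. Thus $W\to\sup I$ and $S_x\to\sup_I\ell$ as $q\to0$, for every $x$.

The function $\sum_xS_x^{-1}(\lambda)$ is continuous and strictly decreasing on $[\max_xS_x(1),\sup_I\ell)$. It starts at a value at least one and tends to zero, so it equals one at a unique $\lambda_\tau$. Finally, $\partial F_\tau/\partial Q(x)=-S_x(Q(x))$, which gives strict convexity and optimality. ∎

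We use the following fact [20, Proposition 4.1 and Corollary 6.6].

**Fact.** *Let $\theta_{k+1}=\theta_k+\gamma_k(H(\theta_k)+U_k)$ be bounded, with $H$ locally Lipschitz, $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Suppose that, for each $t_0$, $\sum_{l=k}^{k'}\gamma_lU_l\to0$ as $k\to\infty$, uniformly over $k'$ with $\sum_{l=k}^{k'}\gamma_l\le t_0$. Then $\theta_k$ tracks $\dot\theta=H(\theta)$. If $H$ is a gradient field with a single zero, $\theta_k$ converges to it.*

The completeness of the flow required in [20] is obtained by rescaling $H$ outside a large ball. We also use that a square-integrable martingale converges almost surely on the event that its conditional variances are summable. By (A2), each agent's series of gradient noises, weighted by the learning rates, therefore converges almost surely on $E$.

**Proof of Theorem 1, parts 1 and 2.** Fix such a sample path. The masses $q_k=Q_{\theta_k}(x)$ stay in a compact subset of $(0,1]$, and the local generators in round $k$ are within $O(\gamma_k)$ of $\theta_k$.

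The local discriminator steps are thus Euler steps for (1) over a bounded time, with vanishing step size, vanishing perturbation of the field, and vanishing partial noise sums. By Gronwall's inequality, the local iterates $w^i_{k,j}$ satisfy
$$\max_{i,j}|w^i_{k,j}-\varphi_i(ja_k;w_k,q_k)|\to0.\tag{3}$$
Hence $w_{k+1}=T(w_k,q_k)+o(1)$. On compact sets $\partial_wT\le c<1$, and $W(q_{k+1})-W(q_k)\to0$. It follows that $w_k-W(q_k)\to0$.

By (3) and a Riemann sum, the average of $\ell(w^i_{k,j})$ over agents and steps is $S_x(q_k)+o(1)$. Since $h=\sum_x\ell(w(x))\nabla Q_\theta(x)$,
$$\theta_{k+1}=\theta_k-\gamma_k\big(\nabla_\theta F_\tau(Q_{\theta_k})+o(1)\big)+\zeta_k,$$
where $\sum_k\zeta_k$ converges. The Fact gives part 1.

For the softmax, every update preserves $\sum_x\theta(x)$. The limiting field has coordinates $Q(x)\big(S_x-\sum_yQ(y)S_y\big)$. Its only zero on the invariant hyperplane corresponds to $Q_\tau$, which gives part 2. ∎

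**Proof of Theorem 1, part 3.** Here the field in (1) is $f_i(w,q)=P_i-(P_i+q)\sigma(w)$. It is bounded by one, nonincreasing in both arguments, and 1-Lipschitz in $w$. Each coordinate of the stochastic discriminator gradient is also bounded by one. So the discriminator noise series converge almost surely, and eventually each local $w(x)$ moves by at most $2\tau$ in a round.

*Step 1: comparison.* Suppose all local generators in round $k$ give $x$ mass at most $q$. Let $\nu_k\to0$ bound the partial noise sums within the round, and let $y_j$ be a local discriminator value minus its partial noise sum. Then
$$y_{j+1}\ge y_j+a_kf_i(y_j,q)-a_k\nu_k.$$
For $a_k\le1$, the map $y\mapsto y+a_kf_i(y,q)$ is nondecreasing and 1-Lipschitz, and it approximates the flow within $a_k^2$. Induction on $j$ gives $w_{k+1}\ge T(w_k,q)-o(1)$, uniformly in $w_k$. If all masses are at least $q$, the same argument gives $w_{k+1}\le T(w_k,q)+o(1)$.

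Recall that $T$ increases in $w$ and $T-w$ strictly decreases. For fixed $q$ and $L$, there is therefore $c>0$ such that, for all large $k$,
$$\begin{aligned}L<W(q),\ \text{all masses}\le q&\ \Longrightarrow\ w_{k+1}\ge\min(w_k+c,L),\\ L>W(q),\ \text{all masses}\ge q&\ \Longrightarrow\ w_{k+1}\le\max(w_k-c,L).\end{aligned}\tag{4}$$

*Step 2: $-C\le w^i_{k,j}\le\log k+C$ for a random constant $C$.* The lower bound follows from (4) with $q=1$.

For the upper bound, run the discriminator recursion, including averaging, with the noise terms alone. This process converges. Subtract its limit and call the result $n^i_{k,j}$. Then $u=w-n$ has increments $a_kf_i(w,\cdot)$ and is averaged at synchronizations. Eventually $|n|\le1$ and $a_k\le1$, and $f_i\le\min(1,e^{1-u})$. Each step then raises $e^u$ by at most $6a_k$. Averaging cannot raise $\max_iu^i$, so $e^u=O(k)$.

*Step 3: the discriminator reflects the current masses.* By Step 2, $\ell(w)$ is bounded along the path. Hence the generator moves $O(\gamma_k)$ in round $k$, and its noise series converges almost surely.

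Since $\gamma_k\log k\to0$, for every fixed $C_0$ all local generator laws in rounds $k-C_0\log k,\dots,k$ are within $o(1)$ of $Q_{\theta_k}$. Iterate (4) over these rounds, with $C_0$ large, starting from the bounds of Step 2. For each fixed $q$ and all large $k$, this gives
$$Q_{\theta_k}(x)\ge2q\Rightarrow w_k(x)\le W_x(q)+1,\qquad Q_{\theta_k}(x)\le q/2\Rightarrow w_k(x)\ge W_x(q)-1.\tag{5}$$

*Step 4: small masses are pushed up.* Some point has mass at least $1/m$. By the first part of (5), and because $\ell<0$, there is $c'>0$ such that $\sum_yQ(y)\ell(w(y))\le-c'$ at all late local iterates.

Now $W_x(q)\to\infty$ as $q\to0$, and $\ell(w)\to0$ as $w\to\infty$. The second part of (5) gives $q_0>0$ such that, for large $k$, $Q_{\theta_k}(x)\le q_0$ implies $\ell(w(x))>-c'$ throughout round $k$. In that case, at every local step of the round,
$$h(x)=Q(x)\Big(\ell(w(x))-\sum_yQ(y)\ell(w(y))\Big)>0.$$

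Because $\sum_y\theta(y)$ is conserved, there is $R$ such that $\theta_k(x)\le-R$ implies $Q_{\theta_k}(x)\le q_0$. During late rounds spent below $-R$, the coordinate can decrease only by a partial sum of the convergent noise series. Its jumps on entering this region are bounded. So every coordinate is bounded below, and by conservation also above.

All masses are then bounded away from zero, and (4) bounds $w$ above. ∎

## Appendix B: Proofs of Results in Section 3.4

**Proof of Lemma 2.** Put $s=\tau q\ge\tau^\eta$ and $V'=(1+V)/2<1$. We first estimate trajectories uniformly over initial values $w\in[-V'\log s,\log\tau]$.

*Holders.* Put $r_i=\log(P_i/q)$ and $d=\varphi_i-r_i$. For large $\tau$, $|d(0)|\le2\log\tau$. Equation (1) becomes
$$\dot d=\frac{P_iq(1-e^d)}{q+P_ie^d}.$$
Thus $d$ moves toward zero at speed at least $P_iq|\tanh(d/2)|$, and $|\sinh(d/2)|$ decays at exponential rate at least $P_iq/2$. Consequently,
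$$|d(t)|\le\min\big(2\log\tau,\ \tau e^{-P_iqt/2}\big).$$
Splitting time at $\tau^{1-\eta/2}$ shows that $d(\tau)$ and the time average of $|d|$ are $o(1)$. Since $\ell$ is 1-Lipschitz, its time average is $\ell(r_i)+o(1)=-\log(1+q/P_i)+o(1)$.

*Other agents.* Let $\Lambda(w)=e^{-w}-w$, a decreasing bijection of $\mathbb R$. Equation (1) integrates to $\Lambda(\varphi_i(t))=\Lambda(w)+qt$. Also
$$|\Lambda(w)|\le s^{V'}+\log\tau=o(s/\log s).$$
As $y\to\infty$, $\Lambda^{-1}(y)=-\log y+o(1)$, so $\varphi_i(\tau)=-\log s+o(1)$.

The function $\ell(\Lambda^{-1}(y))+\log(1+y_+)$ is continuous and tends to zero at both ends of $\mathbb R$. The time average of $\ell$ is therefore
$$-\frac1s\int_{\Lambda(w)}^{\Lambda(w)+s}\log(1+y_+)\,dy+o(1)=-\log s+1+o(1).$$

*The fixed point.* At $w=-V'\log s$, these estimates and $r_i\ge\log P_i$ give $T(w,q)\ge-V\log s-O(1)>w$. At $w=\log\tau$ all trajectories decrease. So $W$ lies in the range considered. Summing the time averages with weights $p_i$ proves the lemma. ∎

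**Proof of Theorem 2.** *Part 1.* Integrating (1) and using $T(W,q)=W$ gives
$$\langle(P+q)\sigma(\varphi)\rangle=M(x).\tag{6}$$
Thus $\sigma(\log(M/q))=M/(M+q)$ is a weighted mean of values $\sigma(\varphi)$. All trajectories lie in $[W-\tau,W+\tau]$, so this interval contains both $\log(M/q)$ and $\ell^{-1}(S_x(q))$. Hence $\log(M/Q_\tau)$ is everywhere within $2\tau$ of the constant $\ell^{-1}(\lambda_\tau)$. It takes both a nonnegative and a nonpositive value, which gives the bound $4\tau$.

For $t>0$, $\varphi_i(t)$ is a strictly increasing function of $P_i$. Chebyshev's association inequality and (6) give $M\ge(M+q)\langle\sigma(\varphi)\rangle$, strictly unless all $P_i$ are equal. By Jensen's inequality,
$$S_x(q)\le\log\frac{M}{M+q}.$$
If all $P_i$ are equal, the trajectories are constant and equality holds. Therefore $Q_\tau(x)/M(x)\le e^{-\lambda_\tau}-1$, with equality exactly where the agents agree.

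*Part 2.* For $x\in X_*$, the functions $A_x$ are continuous, strictly increasing, and have a common limit at zero. The inverse-function argument in Lemma 1 gives existence and uniqueness of $Q_\infty$ and $\mu$.

Put $\mu_\tau=-\lambda_\tau-V_*\log(\tau/e)$. For $x\in X_*$ and fixed $q\in(0,1]$, Lemma 2 and monotonicity give
$$Q_\tau(x)\le q\Rightarrow\mu_\tau\le A_x(q)+o(1),\qquad Q_\tau(x)\ge q\Rightarrow\mu_\tau\ge A_x(q)-o(1).\tag{7}$$
Taking $q=1$ shows that $\lambda_\tau\ge-V_*\log\tau-O(1)$. For $x\notin X_*$ and any fixed $q$, we eventually have $S_x(q)<\lambda_\tau$. Hence $Q_\tau(x)\to0$.

Every subsequential limit $Q$ is thus a law on $X_*$. If $Q\ne Q_\infty$, choose $x,y\in X_*$ with $Q(x)>Q_\infty(x)$ and $Q(y)<Q_\infty(y)$. Applying (7) at intermediate masses gives both $\liminf\mu_\tau>\mu$ and $\limsup\mu_\tau<\mu$ along the subsequence, a contradiction. So $Q_\tau\to Q_\infty$, and (7) then gives $\mu_\tau\to\mu$.

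*Part 3.* Suppose $V_*>0$. Apply Lemma 2 at $q=c(\tau/e)^{V_*/V(x)-1}$, with $c>0$ fixed:
$$S_x(q)-\lambda_\tau\to\mu-V(x)\log c.$$
The sign changes at $c=e^{\mu/V(x)}$. Monotonicity of $S_x$ gives the stated equivalent.

If $V_*=0$, then $\lambda_\tau\to-\mu<0$. Lemma 2 gives $S_x(\tau^{\eta-1})\to-\infty$, so eventually $Q_\tau(x)<\tau^{\eta-1}$, for each $\eta\in(0,1)$.

At $q=1/\tau$, no trajectory falls by more than one in a round. From any fixed start, a holder's endpoint tends to infinity with $\tau$. Thus $W_x(1/\tau)\to\infty$ and $S_x(1/\tau)\ge\ell(W_x(1/\tau)-1)\to0$. So eventually $Q_\tau(x)>1/\tau$. ∎

**Proof of Corollary 1.** The discriminator trajectories are those of Lemma 2. Fix $q$. The minimax reward is 1-Lipschitz, so a holder's average reward tends to $\log(1+P_i/q)$. The other agents start at $W\le\log(1/q)$ and decrease to $-\infty$, so their average reward tends to zero. Hence
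$$S_x(q)\to S_x^\circ(q):=\sum_ip_i\log(1+P_i(x)/q).$$
These limits are strictly decreasing and diverge at zero, so a unique positive law equalizes them. The two-point argument following (7) shows that $Q_\tau$ converges to it.

The derivative of the convex functional $\sum_ip_i\mathrm{JS}(P_i,Q)$ in $Q(x)$ is $\frac12(\log2-S_x^\circ(Q(x)))$, so this law is its minimizer. For disjoint supports, solve $p_i\log(1+P_i(x)/Q(x))=\lambda$ and sum over the support of $P_i$. ∎

## Appendix C: Proofs of Results in Section 3.5

**Proof of Theorem 3.** Put $w_0=\rho^{-1}(1)$, $c_0=\alpha'(w_0)=\beta'(w_0)$ and $\kappa=\beta''(w_0)-\alpha''(w_0)>0$.

*Sufficiency.* Under (2), integrating (1) at the fixed point gives $q\langle\beta'(\varphi)\rangle=c_0M(x)$. Thus $S_x(q)=c_1c_0M(x)/q+c_2$, and $Q_\tau=M$.

*Necessity.* Suppose the loss is exact at $\tau$, and fix $P,q\in(0,1)$. Use three points and two agents, with weights $\delta$ and $1-\delta$ for small $\delta>0$. At the first point $x$, set
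$$P_1(x)=P,\qquad P_2(x)=\frac{q-\delta P}{1-\delta},$$
so that $M(x)=q$. Give the second point the same small mass under both agents, and put the remainder on the third. When $Q=M$, the reward at the second point is $\ell(w_0)$. Exactness therefore forces $S_x(q)=\ell(w_0)$ for all small $\delta>0$.

At $\delta=0$ the fixed point is $w_0$, and $\partial_wT=e^{-q\kappa\tau}<1$. So the fixed point is smooth in $\delta$ near zero. Let $y(t)$ be the trajectory of agent 1 at $\delta=0$, and $z(t)$ the $\delta$-derivative there of the trajectory of agent 2. Then
$$\dot y=P\alpha'(y)-q\beta'(y),\quad y(0)=w_0,\qquad\dot z=(q-P)c_0-q\kappa z.$$
Differentiating the fixed-point equation and the reward identity at $\delta=0$ gives
$$y(\tau)-w_0+z(\tau)-z(0)=0,\qquad\int_0^\tau[\ell(y)-\ell(w_0)]\,dt+\ell'(w_0)\int_0^\tau z\,dt=0.$$
Integrate the equation for $z$ and eliminate $z$:
$$q\kappa\int_0^\tau[\ell(y)-\ell(w_0)]\,dt+\ell'(w_0)\big[y(\tau)-w_0-\tau(P-q)c_0\big]=0.\tag{8}$$

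Replacing $(P,q)$ by $(sP,sq)$ with $s\in(0,1]$ rescales time. So (8) holds with $\tau$ replaced by every $t\le\tau$. Differentiating in $t$, we find at $w=y(t)$ that
$$P\,\ell'(w_0)\big[\alpha'(w)-c_0\big]+q\Big[\kappa\big(\ell(w)-\ell(w_0)\big)-\ell'(w_0)\big(\beta'(w)-c_0\big)\Big]=0.\tag{9}$$
If two nonproportional pairs $(P,q)$ both reach $w$ by time $\tau$, both brackets vanish. This is (2) at $w$, with $c_1=\ell'(w_0)/\kappa$.

A point $w\in I\setminus\{w_0\}$ is reached in finite time whenever it lies strictly between $w_0$ and $\rho^{-1}(P/q)$. Exactness at every $\tau$ thus gives (2) on all of $I$. For a single $\tau$, pairs with ratios $2,3,1/2,1/3$ give (2) near $w_0$, and analyticity extends it to $I$.

*The zero-sum case.* If $\ell=\beta$, then $\beta=c_1\beta'+c_2$. Hence $\beta=ce^{w/c_1}+c_2$ with $c>0$, and (A1) forces $I=\mathbb R$. Since $\alpha$ is affine, this is the KL objective up to the stated changes. ∎

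**Proof of Theorem 4.** Write $\bar\psi_i=\mathbb E_{P_i}\psi$. Agent $i$'s gradient in $v$ is $g_v^i=\bar\psi_i-\mathbb E_{Q_\theta}[\beta'(D)\psi]$. For every value of the parameters, its generator gradient is therefore
$$h=\mathbb E_{Q_\theta}[\beta'(D)\nabla\log Q_\theta]=J(\theta)(\bar\psi_i-g_v^i).\tag{10}$$

Work on $E$ and put $J_k=J(\theta_k)$. Throughout round $k$, $J(\theta^i)=J_k+O(\gamma_k)$. Sum (10) over the round and average over agents. Averaging is linear, so the terms $g_v^i$ telescope:
$$\theta_{k+1}-\theta_k=\gamma_kJ_k\mathbb E_M\psi-\epsilon_kJ_k(v_{k+1}-v_k)+O(\gamma_k^2)+\zeta_k.$$
Here $\zeta_k$ sums, with weights $p_ib_k$, the generator noise and $J_k$ times the noise in $v$. Since $\sum_kK_kb_k^2<\infty$, the series $\sum_k\zeta_k$ converges almost surely on $E$.

Consider a window with $\sum_{l=k}^{k'}\gamma_l\le t_0$. The sequences $v_l$ and $J_l$ are bounded, $\epsilon_l$ decreases, and $J_{l+1}-J_l=O(\gamma_l)$. Summation by parts gives
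$$\Big\|\sum_{l=k}^{k'}\epsilon_lJ_l(v_{l+1}-v_l)\Big\|\le C\Big(\epsilon_k+\sum_{l=k}^{k'-1}\|\epsilon_{l+1}J_{l+1}-\epsilon_lJ_l\|\Big)\le C'\epsilon_k(1+t_0)\to0.$$
The terms $O(\gamma_l^2)$ also sum to $o(1)$ over the window. Finally, $J(\theta)\mathbb E_M\psi=\mathbb E_M\nabla\log Q_\theta$, so the Fact in Appendix A completes the proof. ∎
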